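\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\done}{\hfill$\square$\bigskip}
\DeclareMathOperator{\sect}{sect}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Multiway spectral splitting and the matrix sector function have the cost of one sign iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown that the spectral projectors associated with any $p$ disjoint real intervals can be approximated with only $O(p)$ more matrix products and solves than the hardest pair of intervals requires, and that the matrix $p$-sector function can be approximated with one operation for each doubling of the number of correct digits, whatever $p$ is; both counts are optimal.
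\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $K_1,\dots,K_p$, with $p\ge2$, be disjoint compact subsets of $\mathbb C$, let $K$ be their union, and let $\chi_i$ be equal to $1$ near $K_i$ and to $0$ near the other sets. If the eigenvalues of a matrix $A$ lie in $K$, then $\chi_1(A),\dots,\chi_p(A)$ are the spectral projectors that split $A$ into $p$ blocks. The matrix sign function is the difference of two such projectors \cite{higham,howland}. The matrix $p$-sector function \cite{stw} is a combination of $p$ of them: it is defined by $\sect_p(z)=z/(z^p)^{1/p}$, the $p$th root of unity closest to $z$.

These matrices are usually approximated by rational iterations, such as the Pad\'e families of Kenney and Laub \cite{kl} and of Laszkiewicz and Zi\k{e}tak \cite{lz}. Greco, Iannazzo and Poloni \cite{gip} proved that the Pad\'e iterations for the sign function and their reciprocals have the least sum of degrees for a given order of convergence. They also pointed out, crediting Higham, that this does not settle which method has the least cost. We study the least cost, for any number of parts.

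The cost is the number of matrix products and solves; linear combinations are free. Precisely, a \emph{program of cost $k$} is a sequence of rational functions $g_1,\dots,g_k$ in which $g_m$ is the product or the quotient of two elements of
\[
V_{m-1}=\operatorname{span}\{1,z,g_1,\dots,g_{m-1}\}.
\]
The program computes all the elements of $V_k$. It is \emph{admissible} on $K$ if none of its divisors vanishes on $K$, so that it can be run on every matrix with spectrum in $K$. For a normal matrix, the error in the spectral norm is at most the scalar error on $K$.

The case $p=2$ is well understood. One operation can at most double the degree, and hence the order of convergence; this is the bound of Paterson \cite{paterson} and Kung \cite{kung73}. Newton's method for the sign function attains it. With a suitable scaling it even produces Zolotarev's best approximants on two intervals, as is known from the work of Rutishauser \cite{rut}, Ninomiya \cite{nin}, and Nakatsukasa and Freund \cite{nf}.

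For $p>2$, in all the schemes known to us, the cost of doubling the number of correct digits grows with $p$. One can compute $p-1$ sign functions, or $\lceil\log_2p\rceil$ of them, one for each binary digit of the index $i$. Extremal rational functions on several intervals have been studied by Bogatyrev \cite{bog}, with the degree as the measure of complexity. A step of Newton's or Halley's method for the sector function costs at least $\log_2p$ operations. The same holds for the composite approximants of Gawlik and Nakatsukasa \cite{gn}. On $p$ radial segments whose endpoints have ratio $\kappa$, their analysis gives accuracy $\eps$ after about $p\log\log\kappa+\log_2\log(1/\eps)$ steps.

We show that this growth can be avoided: the number of parts enters the cost only through an additive term. Let $C_\eps(K_1,\dots,K_p)$ be the least cost of an admissible program that computes functions $r_1,\dots,r_p$ with $|r_i-\chi_i|\le\eps$ on $K$. Throughout, $c$ and the constants implied by $O(\cdot)$ in cost estimates are absolute. The following is our main result.

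\begin{theorem}\label{thm:int}
Let $K_1,\dots,K_p$ be disjoint compact real intervals, with lengths $l_i>0$ and mutual distances $d_{ij}$, and let $0<\eps\le1/4$. Set
\[
\gamma=\max_{i\ne j}\frac{l_il_j}{d_{ij}(l_i+l_j+d_{ij})},\qquad
D=1+\frac{\log(2+\gamma)}{\log(2+1/\gamma)}\,\log\frac1\eps .
\]
Then
\[
\log_2D-c\ \le\ C_\eps(K_1,\dots,K_p)\ \le\ \log_2D+cp .
\]
In particular,
\[
C_\eps(K_1,\dots,K_p)\le\max_{i\neq j}C_\eps(K_i,K_j)+O(p).
\]
The additive term cannot be replaced by $o(p)$.
\end{theorem}

No assumption is made on the sizes or the positions of the intervals. For instance, if a Hermitian matrix of norm at most $1$ has $p-1$ known spectral gaps of width $\delta\le1/2$, then all its $p$ projectors are obtained with $\log_2\log(1/\delta)+\log_2\log(1/\eps)+O(p)$ operations. Apart from the last term, this is the cost of one scaled Newton iteration for the sign function.

For the sector function we consider the sets
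\[
S_{\kappa,\delta}=\{z:\ \kappa^{-1}\le|z|\le\kappa,\ |\arg(z^p)|\le\pi-\delta\},\qquad \kappa\ge2,\quad 0<\delta\le\pi .
\]
They exhaust its domain, and $\delta=\pi$ gives the radial segments of \cite{gn}.

\begin{theorem}\label{thm:sect}
Let $0<\eps\le p^{-2}$, and let $C$ be the least cost of a program, admissible on $S_{\kappa,\delta}$, that approximates $\sect_p$ within $\eps$ on this set. Put
\[
N=\log_2\log\kappa+\log_2\frac1\delta+\log_2\log\frac1\eps .
\]
Then
\begin{enumerate}
\item[\emph{(a)}] $C\ge N+\log_2p-c$;
\item[\emph{(b)}] $C\le N+c\log p$ if $\delta\ge3\pi/4$;
\item[\emph{(c)}] $C\le N+c\log p\,\log(p\log\kappa)$ for every $\delta$.
\end{enumerate}
\end{theorem}

Thus the dependence on $\eps$ and $\delta$ is always optimal, including the leading coefficient, and so is the dependence on $\kappa$ in case (b). We do not know the sharp coefficient of $\log\log\kappa$ for small $\delta$.

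The programs behind these theorems use scalars that depend on $\eps$, and they are not of the form $z_{k+1}=\varphi(z_k)$. Our last result concerns iterations of this form, which are those considered in \cite{gip}. Recall that $\varphi$ has order at least $s$ at $\zeta$ if $\varphi(z)-\zeta$ vanishes at $\zeta$ with multiplicity at least $s$. If $\varphi$ has order $s$ and cost $k$, its \emph{efficiency index} is $s^{1/k}$.

\begin{theorem}\label{thm:stat}
Let $\zeta_1,\dots,\zeta_p$ be distinct complex numbers and let $s\ge2$. Every rational function of order at least $s$ at all these points has cost at least $\log_2(1+p(s-1)/2)$, and there is one of cost at most $2\lceil\log_2s\rceil+4p-3$. Hence the supremum of the efficiency indices is at least $\sqrt2$, for every $p$.
\end{theorem}

The lower bound is essentially Kung's \cite{kung75}. For $p\ge3$ it exceeds $\log_2s$. Therefore repeating a fixed iteration, Pad\'e or not, is asymptotically more expensive than the program of Theorem~\ref{thm:sect}, however its step is evaluated. The upper bound should be compared with the Pad\'e iterations for the sector function. With Horner's rule, partial fractions or the Paterson--Stockmeyer scheme \cite{ps}, their cost is at least of order $\log p+\sqrt s$, so their efficiency index tends to $1$ as $p\to\infty$, uniformly in $s$.

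All our results concern exact arithmetic. The intermediate matrices can have a very large dynamic range, and we make no claim about numerical stability. Methods that deflate the matrix to smaller blocks lie outside the model.

\section{Proof of Theorem \ref{thm:int}}

We begin with the lower bounds, which come from the degree. We then show that a single chain of squarings gives all the projectors, once we have a function whose modulus takes separated values on the $p$ sets. Finally, we build such a function from one Newton iteration that serves all the narrow gaps at once.

The first two lemmas are classical in substance \cite{gonchar,kung73,paterson}. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

\begin{lemma}\label{lem:deg}
A function computed with cost $k$ has degree at most $2^k$.
\end{lemma}
\noindent\emph{Proof.}
By induction, the elements of $V_k$ can be written as $P/Q$ with a common $Q$, where $P$ and $Q$ have degree at most $2^k$. Indeed, after the product of $P_1/Q$ and $P_2/Q$ we may take $Q^2$ as the common denominator, and after their quotient we may take $P_2Q$.
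\done

\begin{lemma}\label{lem:low}
Let $r$ have degree $d$, let $0<\eps\le1/4$, and put $L=\log(1/\eps-1)$. Suppose that $|r|\le\eps$ on $E$ and $|r-1|\le\eps$ on $F$.
\begin{enumerate}
\item[\emph{(a)}] If $E$ and $F$ are the parts of two rays from the origin on which $\rho_1\le|z|\le\rho_2$, and the rays form an angle $\Theta\le\pi$, then $d\ge L\log(\rho_2/\rho_1)/(\pi\Theta)$.
\item[\emph{(b)}] If $E=[-\rho,-1]$ and $F=[1,\rho]$ with $\rho>1$, then $d\ge L/\log B$, where $B=6+8/(\rho-1)$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.}
The function $R=r/(1-r)$ has degree $d$. It satisfies $|R|\le e^{-L}$ on $E$ and $|R|\ge e^L$ on $F$.

(a) Consider $G(\zeta)=R(e^\zeta)$ on the rectangle, of width $\log(\rho_2/\rho_1)$ and height $\Theta$, that corresponds to the region between $E$ and $F$. Let $\mu=|G'/G|$ where $e^{-L}<|G|<e^L$, and $\mu=0$ elsewhere. The integral of $\mu$ over each vertical section is at least $2L$. By the Cauchy--Schwarz inequality,
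\[
\iint\mu^2\ge4L^2\log(\rho_2/\rho_1)/\Theta .
\]
On the other hand, $G$ takes each value at most $d$ times in the rectangle. Hence $\iint\mu^2$ is at most $d$ times the integral of $|w|^{-2}$ over $e^{-L}<|w|<e^L$, that is, at most $4\pi Ld$.

(b) Write $R=P/Q$ in lowest terms. Chebyshev's bound on the growth of a polynomial outside an interval shows that the maximum norms of a polynomial of degree at most $d$ on $E$ and on $F$ differ at most by the factor $(2(3\rho+1)/(\rho-1))^d=B^d$. Thus
\[
\|P\|_F\le B^d\|P\|_E\le B^de^{-L}\|Q\|_E\le B^{2d}e^{-L}\|Q\|_F\le B^{2d}e^{-2L}\|P\|_F ,
\]
and $B^d\ge e^L$.
\done

Repeated squaring is the basis of Graeffe's method and of the spectral dichotomy algorithms \cite{bdg,mal}. We use it with several thresholds on the same power.

\begin{lemma}\label{lem:thr}
Let $0<\eps\le1/4$, and let $u$ be computed by an admissible program of cost $k$. Suppose that there are positive numbers $\lambda,c_1,\dots,c_{p-1}$ such that
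\[
|u|\le c_ie^{-\lambda}\ \text{ on $K_j$ for $j\le i$},\qquad |u|\ge c_ie^{\lambda}\ \text{ on $K_j$ for $j>i$}.
\]
Then $C_\eps(K_1,\dots,K_p)\le k+n+p-1$ for every integer $n\ge0$ such that $2^n\lambda\ge\log(4/\eps)$.
\end{lemma}
\noindent\emph{Proof.}
Compute $u^{2^n}$ with $n$ squarings, and then $T_i=1/(1+c_i^{-2^n}u^{2^n})$ for $1\le i<p$ with one division each. On $K_j$, the modulus of $(u/c_i)^{2^n}$ is at most $\eps/4$ if $j\le i$, and at least $4/\eps$ if $j>i$. So the divisor does not vanish, and $T_i$ is within $\eps/2$ of $1$ in the first case and of $0$ in the second. Take $r_i=T_i-T_{i-1}$, with $T_0=0$ and $T_p=1$.
\done

For arbitrary disjoint compact sets, Runge's theorem provides a rational $u$ close to $i$ on $K_i$. Hence $C_\eps\le\log_2\log(1/\eps)$ plus a constant depending on the sets. To prove Theorem~\ref{thm:int} we need a function $u$ of the right cost, uniformly in the intervals. The next lemma builds it from rough indicator functions, each of which may behave arbitrarily, within $[0,1]$, on the sets of smaller index.

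\begin{lemma}\label{lem:merge}
Let $\eta=1/50$, and let $s_1,\dots,s_p:K\to[0,1]$ satisfy
\begin{equation}\label{eq:s}
s_i\ge1-\eta\ \text{ on }K_i,\qquad s_i\le\eta\ \text{ on $K_j$ for $j>i$}.
\end{equation}
From these functions, with fewer than $8p$ products, one can compute $u$ such that $|u-i|\le4\eta$ on $K_i$ for every $i$.
\end{lemma}
\noindent\emph{Proof.}
Add empty sets, with $s_i=0$, until the number of indices is a power of two smaller than $2p$. Put $\eta_t=4^{-t}\eta$. For each dyadic block $I$ of $2^t$ consecutive indices we construct functions $s_I:K\to[0,1]$ and $u_I:K\to[\min I,\max I]$ such that
\[
s_I\ge1-\eta_t\ \text{ on $K_i$ for $i\in I$},\qquad s_I\le\eta_t\ \text{ on $K_j$ for $j>\max I$}.
\]
For $I=\{i\}$ take $s_I=s_i$ and $u_I=i$. If a block of size $2^{t+1}$ has lower half $I$ and upper half $J$, set
\[
u_{I\cup J}=u_J+s_I(u_I-u_J),\qquad s_{I\cup J}=\psi(s_I+s_J-s_Is_J),
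\]
where $\psi(x)=3x^2-2x^3$ is the Newton--Schulz step. This takes four products.

The argument of $\psi$ lies in $[0,1]$. It is at least $1-\eta_t$ on the sets of the block, and at most $2\eta_t$ on the later ones. On $[0,1]$ we have $0\le\psi(x)\le3x^2$ and $\psi(1-x)=1-\psi(x)$. Since $12\eta_t^2\le\eta_{t+1}$, the required properties hold for $I\cup J$.

Moreover, $u_{I\cup J}$ differs by at most $2^{t+1}\eta_t$ from $u_I$ on the sets indexed by $I$, and by at most the same amount from $u_J$ on those indexed by $J$. These errors add up to at most $4\eta$, so the function attached to the whole index set is the required $u$.
\done

We now construct the functions $s_i$. For the rest of this section the intervals are numbered by length, not by position: $l_1\le\dots\le l_p$. If $i<j$, then
\[
\gamma\ge\frac{l_il_j}{3d_{ij}\max(l_j,d_{ij})}\ge\frac13\min\Bigl(\frac{l_i}{d_{ij}},\frac{l_i^2}{d_{ij}^2}\Bigr),
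\]
and therefore
\begin{equation}\label{eq:ld}
l_i/d_{ij}\le\max\bigl(3\gamma,\sqrt{3\gamma}\,\bigr)\le1+3\gamma\qquad(i<j).
\end{equation}

\begin{lemma}\label{lem:gaps}
An admissible program of cost $\log_2\log(2+\gamma)+O(p)$ computes functions $s_1,\dots,s_p:K\to[0,1]$ that satisfy \eqref{eq:s} with $\eta=1/50$.
\end{lemma}
\noindent\emph{Proof.}
a) \emph{One function for each endpoint.} Let $e$ be an endpoint of $K_i$, and put $l=l_i$. We say that $K_j$ \emph{faces} $e$ if $j>i$ and $K_j$ lies on the same side of $K_i$ as $e$. Let $g$ be the minimum of $l$ and of the distances $d_{ij}$ to the intervals that face $e$. By \eqref{eq:ld}, $l/g\le1+3\gamma$.

Let $t=t(x)$ be the affine function of slope $\pm1$ that equals $-g/2$ at $e$ and increases as $x$ leaves $K_i$ through $e$. Then $-3l/2\le t\le-g/2$ on $K_i$, and $t\ge g/2$ on the intervals that face $e$. Define
\[
v_e=\frac{l\,t}{2t^2+2gl},\qquad Z_e=\{x\in\mathbb R:\ 2g<|t|<l/2\}.
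\]
The function $v_e$ has the sign of $t$, and $1/v_e=2t/l+2g/t$ for $t\ne0$. It follows that
\begin{equation}\label{eq:v}
|v_e|\le\tfrac14\sqrt{l/g}\le1+\gamma\ \text{ on }\mathbb R,\qquad |v_e|\le1\ \text{ on }\mathbb R\setminus Z_e,
\end{equation}
and that $|1/v_e|\le7$ on $K_i$.

b) \emph{The sets $Z_e$ are disjoint.} If $Z_e$ is nonempty, then $g<l/4$, so $g=d_{ij}$ for an interval $K_j$ that faces $e$. The pair $\{K_i,K_j\}$ determines $e$, and $Z_e\subset K_i\cup K_j$. In either interval of the pair, the distance of a point of $Z_e$ from the endpoint nearest to the other interval is $|t|-g/2$. This distance lies strictly between $d_{ij}$ and $\min(l_i,l_j)/2$.

Suppose that a point $x\in K_m$ belongs to the sets arising from two different pairs $\{K_m,K_a\}$ and $\{K_m,K_b\}$. Only one endpoint of $K_m$ is at distance less than $l_m/2$ from $x$. So $K_a$ and $K_b$ lie on the same side of $K_m$, say with $K_b$ farther away. The distance of $x$ from that endpoint is then smaller than $l_a/2$ and larger than $d_{mb}>l_a$, which is impossible.

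c) \emph{The common Newton iteration.} With $O(p)$ operations compute all the $v_e$ and
\[
X=\prod_e(2+v_e).
\]
By \eqref{eq:v}, $|X|\le M:=(3+\gamma)^{2p}$ on $\mathbb R$. If $|v_e(x)|\ge3$, then $x\in Z_e$, and by b) all the other factors are at least $1$. In this case $|X(x)|\ge1$ and $X(x)$ has the sign of $v_e(x)$.

Put $a=1+X^2$, $y_0=1$, $\mu_0=2M$, and use the scaled Newton iteration
\[
\mu_{k+1}=\sqrt{\mu_k},\qquad y_{k+1}=\frac{y_k+a/y_k}{2\mu_{k+1}},
\]
a simplified form of the scaling in \cite{bx}. By induction, $\mu_k^{-1}\le y_k/\sqrt a\le\mu_k$ on $\mathbb R$. After
\[
n=\lceil\log_2\log_2(2M)\rceil\le\log_2\log(2+\gamma)+O(\log p)
\]
steps, of one division each, we have $\mu_n\le2$. Hence $\sigma=X/y_n$ satisfies $|\sigma|\le2$ on $\mathbb R$, and $|\sigma|\ge1/3$ where $|X|\ge1$. Consequently, for every $e$,
\begin{equation}\label{eq:sigma}
\sigma v_e\ge|v_e|/3\qquad\text{wherever }|v_e|\ge3 .
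\end{equation}

d) \emph{Recovering each gap.} Set
\[
Y_e=\frac{v_e}{7+\sigma v_e}.
\]
The denominator is at least $1$ where $|v_e|\le3$, and larger than $|v_e|/3$ elsewhere, by \eqref{eq:sigma}. Thus $|Y_e|\le3$ on $\mathbb R$, and $Y_e$ has the sign of $v_e$. On $K_i$ we have $|1/Y_e|=|7/v_e+\sigma|\le51$. Therefore $Y_e\le-1/51$ on $K_i$, while $Y_e>0$ on the intervals that face $e$.

By Weierstrass' theorem we can fix, once and for all, a real polynomial $P$ with $0\le P\le1$ on $[-3,3]$, $P\ge0.99$ on $[-3,-1/51]$ and $P\le0.01$ on $[0,3]$. Let $s_i=P(Y_e)P(Y_{e'})$, where $e,e'$ are the endpoints of $K_i$. Every $K_j$ with $j>i$ faces $e$ or $e'$, so \eqref{eq:s} holds. This last part costs $O(p)$ operations, and all the divisors in the program are positive on $\mathbb R$.
\done

\noindent\emph{Proof of Theorem~\ref{thm:int}.}
a) \emph{Lower bound.} The quotient in the definition of $\gamma$ is a cross-ratio of the four endpoints. So a real M\"obius map takes a pair of intervals attaining the maximum onto $[-\rho,-1]$ and $[1,\rho]$, where $(\rho-1)^2=4\rho\gamma$. In particular $\rho-1\ge4\gamma$ and $\rho-1\ge2\sqrt\gamma$. By Lemma~\ref{lem:low}, one of the functions $r_i$ has degree at least
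\[
\max\Bigl(1,\ \frac{L\log(1+4\gamma)}{\pi^2},\ \frac{L}{\log(6+4/\sqrt\gamma)}\Bigr),\qquad L\ge\frac34\log\frac1\eps .
\]
Use the second entry for $\gamma\ge1$, and the other two for $\gamma\le1$. In both cases the degree is at least a positive absolute multiple of $D$, and Lemma~\ref{lem:deg} gives the bound.

b) \emph{Upper bound for $\gamma>256^{-p}$.} Lemmas~\ref{lem:gaps} and~\ref{lem:merge} give $u$ with $|u-i|\le0.08$ on $K_i$. Lemma~\ref{lem:thr} applies with $c_i=i+1/2$ and $\lambda=1/(3p)$, and the total cost is at most
\[
\log_2\log(2+\gamma)+\log_2\log(1/\eps)+O(p).
\]
Since $\log(2+1/\gamma)=O(p)$, this is at most $\log_2D+O(p)$.

c) \emph{Upper bound for $\gamma\le256^{-p}$.} Now put $\eta=\sqrt\gamma\le16^{-p}$, and let $x_i$ be an affine function that maps $K_i$ onto $[-1,1]$. By \eqref{eq:ld}, $|x_i|\ge2/\sqrt{3\gamma}\ge1/\eta$ on $K_j$ for $j>i$. So the functions $s_i=1/(1+\eta x_i^2)$ take values in $[0,1]$ and satisfy \eqref{eq:s} with this $\eta$. With $O(p)$ operations compute
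\[
\Pi_i=\prod_{j\le i}(1-s_j),\qquad u=\prod_{i=1}^{p-1}(\eta+\Pi_i).
\]
On $K_m$, the factor $\eta+\Pi_i$ lies in $[1/2,2]$ if $i<m$, and in $[\eta,2\eta]$ if $i\ge m$. Hence $2^{-p}\eta^{p-m}\le u\le2^p\eta^{p-m}$ on $K_m$. Since $2^p\le\eta^{-1/4}$, Lemma~\ref{lem:thr} applies with $c_i=\eta^{p-i-1/2}$ and $\lambda=\frac18\log(1/\gamma)$. The least $n$ allowed there satisfies $2^n=O(D)$, which proves the bound.

The comparison with the hardest pair follows by applying a) to a pair that attains $\gamma$.

d) \emph{The additive term.} Take $K_i=[2i,2i+1]$, so that $\gamma=1/3$, and let $\eps\le p^{-4}$. Consider a program of cost $k$ for $r_1,\dots,r_p$, and put $k'=\max(k-p+2,0)$. Since $\dim(V_k/V_{k'})\le p-2$, some combination $r=\sum_{i<p}a_ir_i$ with $\max|a_i|=1$ lies in $V_{k'}$. With $a_p=0$, we have $|r-a_i|\le p\eps$ on each $K_i$, and $|a_{j+1}-a_j|\ge1/p$ for some $j$.

The function $(r-a_j)/(a_{j+1}-a_j)$ is then within $p^2\eps\le\sqrt\eps$ of $0$ on $K_j$ and of $1$ on $K_{j+1}$. By a), $k'\ge\log_2\log(1/\eps)-O(1)$. For small $\eps$ this forces $k'>0$, and thus $k\ge\log_2D+p-O(1)$.
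\done

\section{Proof of Theorem \ref{thm:sect}}

We first show that, for a suitable scaling, the rate of convergence of Newton's method for $\sqrt w$ depends almost only on $|\arg w|$. The size of the residual therefore tells in which sector $z$ lies. We then turn this size into the corresponding root of unity with $O(\log p)$ operations. Wide sectors are reduced to narrow ones at the end.

The link between scaled Newton steps and Landen's transformation is classical \cite{nin,rut}, and the error of such iterations in the complex plane has been studied by Gawlik \cite{gawlik}. We derive the two-sided estimate that we need directly.

\begin{lemma}\label{lem:theta}
Let $\kappa\ge2$, $0<\eta\le1/2$, $\ell=\log(400\kappa/\eta)$ and $h_k=4\ell/2^k$. There are positive numbers $\nu_k$, depending only on $\ell$, with the following property. If $\kappa^{-1}\le|w|\le\kappa$ and $\beta=\pi-|\arg w|>0$, then the iterates
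\[
y_0=1,\qquad y_{k+1}=\frac{\nu_k}2\Bigl(y_k+\frac w{y_k}\Bigr)
\]
are nonzero, and there is $\beta'$ with $|\beta'-\beta|\le\eta\beta$ such that $U_n=(y_n-\sqrt w)/(y_n+\sqrt w)$ satisfies
\begin{align*}
|U_n|&\le3e^{-2\pi\beta'/h_n}&&\text{if }h_n\le1,\\
|U_n|&\ge\tfrac12e^{-2\pi\beta'/h_n}&&\text{if }h_n\le\min(1,\pi-\beta').
\end{align*}
\end{lemma}
\noindent\emph{Proof.}
Consider the theta series
\[
\theta_h(u)=\sum_{j\in\mathbb Z}e^{-hj^2/2+ju},\qquad \wt\theta_h(u)=\sum_{j\in\mathbb Z+1/2}e^{-hj^2/2+ju}.
\]
Multiply two series, and take the sum and the difference of the indices as new indices. This gives Landen's identities
\[
\theta_h(u)^2+\wt\theta_h(u)^2=\theta_{h/2}(0)\,\theta_{h/2}(u),\qquad
2\theta_h(u)\wt\theta_h(u)=\wt\theta_{h/2}(0)\,\wt\theta_{h/2}(u).
\]
Set $\nu_k=\wt\theta_{h_{k+1}}(0)/\theta_{h_{k+1}}(0)$. The numbers $R_k=y_k/\sqrt w$ satisfy $R_{k+1}=\nu_k(R_k+1/R_k)/2$. They have positive real part, because $R_0$ does. By the two identities, the relation
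\begin{equation}\label{eq:R}
R_k=\theta_{h_k}(u)/\wt\theta_{h_k}(u)
\end{equation}
holds for all $k$, with nonzero denominators, as soon as it holds for $k=0$.

We look for $u$ in the form $\ell+v$. With $G(v)=\sum_{j\in\mathbb Z}e^{-\ell j(2j-1)+jv}$ we have
\[
\theta_{4\ell}(\ell+v)=G(v),\qquad\wt\theta_{4\ell}(\ell+v)=e^{v/2}G(-v).
\]
So it suffices to solve $v+E(v)=\log w$, where $E(v)=2\log G(-v)-2\log G(v)$.

Since $j(2j-1)\ge|j|$, on the strip $|\re v|\le\log\kappa+2$ we have $|G(v)-1|\le2x/(1-x)$, where $x=\kappa e^{2-\ell}\le\eta/54$. Thus $E$ is analytic there and $|E|\le\eta/2$. By Cauchy's estimate, $|E'|\le\eta/2$ on the strip $|\re v|\le\log\kappa+1$. The map $v\mapsto\log w-E(v)$ is a contraction of this second strip, and its fixed point $v$ is the required solution.

Suppose that $\arg w\ge0$; the other case is symmetric. Since $E$ is real on the line $\im v=\pi$,
\[
|\im v-\arg w|=|\im E(v)|\le\frac\eta2|\pi-\im v|\le\frac\eta2\bigl(\beta+|\im v-\arg w|\bigr).
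\]
Hence $\beta'=\pi-|\im v|$ satisfies $|\beta'-\beta|\le\eta\beta$, and in particular $\beta'>0$.

Finally, let $h=h_n\le1$ and $a_m=\exp(-2\pi^2m^2/h+2\pi\ii mu/h)$. By Poisson's summation formula, $\theta_h(u)$ and $\wt\theta_h(u)$ are the same nonzero multiple of $\sum_{m\in\mathbb Z}a_m$ and of $\sum_{m\in\mathbb Z}(-1)^ma_m$, respectively. So \eqref{eq:R} gives
\[
U_n=\sum_{m\text{ odd}}a_m\Big/\sum_{m\text{ even}}a_m .
\]
Put $\xi=e^{-2\pi\beta'/h}$. We have $a_0=1$, and the moduli of $a_1$ and $a_{-1}$ are $\xi$ and $\xi e^{-4\pi(\pi-\beta')/h}$, in some order. For $|m|\ge2$, since $|\im u|<\pi$, we have $|a_m|\le\xi e^{-2\pi^2(m^2-|m|)}$, and these terms add up to less than $\xi/100$. Both estimates follow.
\done

\noindent\emph{Proof of Theorem~\ref{thm:sect}.}
Let $\omega=e^{2\pi\ii/p}$.

(a) Let $r$ approximate $\sect_p$ within $\eps$. Consider the two adjacent radial edges of the sectors that contain $1$ and $\omega$; they form the angle $2\delta/p$. Since $|\omega-1|\ge4/p$, the function $(r-1)/(\omega-1)$ is within $p\eps/4\le\sqrt\eps/4$ of $0$ on the first edge and of $1$ on the second. By Lemma~\ref{lem:low}(a), its degree is at least $p\log\kappa\,\log(1/\eps)/(2\pi\delta)$. Lemma~\ref{lem:deg} concludes.

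(b) Let $\delta\ge3\pi/4$ and $z\in S_{\kappa,\delta}$. Write $\sect_p(z)=\omega^j$ with $|2j+1/2|<p$, and define $m\in\{0,\dots,p-1\}$ by $m+1/2=|2j+1/2|$. Then
\begin{equation}\label{eq:m}
(-1)^m(m+\tfrac12)=2j+\tfrac12 ,
\end{equation}
and the rotated variable $w=e^{\ii\pi/(2p)}z$ satisfies
\begin{equation}\label{eq:arg}
\Bigl|\frac p\pi|\arg w|-\bigl(m+\tfrac12\bigr)\Bigr|\le\frac14 .
\end{equation}
The rotation makes $|\arg w|$ take separated values on different sectors.

Put $q=\lceil\log_2p\rceil$, and apply Lemma~\ref{lem:theta} with $\eta=1/(16p)$. Let $n$ be the least integer such that
\[
L:=\frac{2\pi^2}{p\,h_n}\ge48+8\log\frac q\eps .
\]
Then $2^n=O(p\log(p\kappa)\log(1/\eps))$, so $n\le N+O(\log p)$.

By \eqref{eq:arg}, both $\beta'$ and $\pi-\beta'$ are at least $3\pi/(16p)$. Since $L\ge48$, we also have $h_n\le3\pi/(16p)<1$, so both estimates of the lemma apply. With $\xi=e^{-2\pi\beta'/h_n}=e^{-Lp\beta'/\pi}\le e^{-9}$, the residual $y_n^2/w-1=4U_n/(1-U_n)^2$ therefore has modulus between $\xi$ and $13\xi$. With two more operations compute
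\[
H=e^{-pL}\frac{w}{y_n^2-w}.
\]
The number $-L^{-1}\log|H|$ differs from $p(\pi-\beta')/\pi$ by at most $(\log13)/L\le1/16$. In turn, $p(\pi-\beta')/\pi$ differs from $p|\arg w|/\pi$ by at most $p\eta=1/16$. By \eqref{eq:arg},
\begin{equation}\label{eq:H}
\bigl|\log|H|+(m+\tfrac12)L\bigr|\le\tfrac38L .
\end{equation}

We now fold the range of $\log|H|$ onto itself $q$ times, in the manner of an iterated tent map (compare \cite{tel}). For a complex number $\Lambda$ with real part $L$, define
\[
H_q=H,\qquad H_t=H_{t+1}+\frac{e^{-2^{t+1}\Lambda}}{H_{t+1}},\quad t=q-1,\dots,0 .
\]
Fix a value of $\log H$, and put
\[
a_\Lambda=(-1)^m\bigl(\log H+(m+\tfrac12)\Lambda\bigr),\qquad
F_k=\exp\bigl(-(k+\tfrac12)\Lambda+(-1)^ka_\Lambda\bigr).
\]
Then $H=F_m$, and $|\re a_\Lambda|\le3L/8$ by \eqref{eq:H}. Moreover,
\begin{equation}\label{eq:F}
\frac{e^{-2^{t+1}\Lambda}}{F_k}=F_{2^{t+1}-1-k},\qquad \Bigl|\frac{F_{k'}}{F_k}\Bigr|\le e^{-L/4}\quad\text{for }k'>k .
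\end{equation}
We claim that $H_t=F_{m_t}e^{b_t}$, with $0\le m_t<2^t$ and $|b_t|\le2(q-t)e^{-L/8}$. By the choice of $L$, this bound on $|b_t|$ is at most $\eps/100$.

The claim is true for $t=q$. Suppose that it holds for $t+1$, and write $k=m_{t+1}$ and $b=b_{t+1}$. By \eqref{eq:F},
\[
H_t=F_ke^{b}+F_{2^{t+1}-1-k}\,e^{-b}.
\]
The two indices are distinct and nonnegative, and the smaller one, which we call $m_t$, is less than $2^t$. The summand with the larger index has modulus at most $e^{-L/4+2|b|}\le e^{-L/8}$ times that of the other. Thus $H_t=F_{m_t}e^{b_t}$ with $|b_t|\le|b|+2e^{-L/8}$, and the claim is proved.

In particular no $H_t$ vanishes, and $H_0=\exp(-\Lambda/2+a_\Lambda+b_0)$. Run the recurrence twice, with $\Lambda=L+\ii\pi/p$ and with $\Lambda=L$, and let $r$ be the first result divided by the second. The term $\log H$ cancels. By \eqref{eq:m},
\[
r=\exp\Bigl(\frac{\ii\pi}p\bigl((-1)^m(m+\tfrac12)-\tfrac12\bigr)+b\Bigr)=\omega^je^{b},\qquad|b|\le\eps/50 .
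\]
Hence $|r-\sect_p(z)|\le\eps$. The scalars in the program do not depend on $z$, and its cost is at most $n+2q+3\le N+O(\log p)$.

(c) Write $z=\omega^j\zeta$ with $|\arg\zeta|\le(\pi-\delta)/p$. Choose $k$ such that $8p\le2^k<16p$, and let $b$ be an integer nearest to $2^k/p$. Then $b\le16$, and $\alpha=1-bp/2^k$ satisfies $|\alpha|\le1/16$.

Compute $w_0=z^p=\zeta^p$, and then $k$ successive approximate square roots
\[
w_{t+1}=\sqrt{w_t}\,e^{\tau_t},\qquad|\tau_t|\le\frac1{60p}.
\]
By induction, $w_t=\zeta^{p/2^t}e^{\sigma_t}$ with $|\sigma_t|\le1/(30p)$. So $\kappa^{-p}\le|w_t|\le\kappa^p$ and $\pi-|\arg w_t|\ge\beta_t$, where $\beta_0=\delta$ and $\beta_t=1$ for $t\ge1$.

Each of these roots is obtained from Lemma~\ref{lem:theta}, with $\kappa^p$ in place of $\kappa$ and with $\eta=1/2$. Indeed, as soon as $h_n\le\beta_t/\log(540p)$ we have $|U_n|\le1/(180p)$, and then $|\tau_t|\le3|U_n|\le1/(60p)$. This takes $\log_2(1/\beta_t)+O(\log(p\log\kappa))$ steps. Altogether, with
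\[
\log_2(1/\delta)+O\bigl(\log p\,\log(p\log\kappa)\bigr)
\]
operations we obtain
\[
z'=z/w_k^{\,b}=\omega^j\zeta^\alpha e^{-b\sigma_k}.
\]
We have $|\arg(z'/\omega^j)|\le\pi/(16p)+8/(15p)<\pi/(4p)$, and $\kappa^{-1}\le|z'|\le\kappa$. Thus $z'\in S_{\kappa,3\pi/4}$ and $\sect_p(z')=\sect_p(z)$. Applying the program of part (b) to $z'$ completes the proof.
\done

\section{Proof of Theorem \ref{thm:stat}}

The construction follows Lemma~\ref{lem:thr}. To obtain an order of convergence, the thresholds must shrink together with the current error, so they can no longer be scalars. We generate all of them from one additional chain of squarings.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:stat}.}
A rational function of degree $d\ge1$ has $2d-2$ critical points, counted with multiplicity. If it has order at least $s$ at $p$ points, then $p(s-1)\le2d-2$, and the lower bound follows from Lemma~\ref{lem:deg}.

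For the upper bound we may assume that $s=2^n$. With $2p-3$ products compute the polynomials $P_j=\prod_{i\ge j}(z-\zeta_i)$, for $j=1,\dots,p$, and $Q=P_2P_3\cdots P_p$. At $\zeta_j$, the polynomial $P_1$ has a simple zero and $Q$ vanishes to order $j-1$. With $2n+3$ operations compute
\[
F=(P_1^2)^s,\qquad T_1=(Q^2/P_1)^s,
\]
and with $p-2$ divisions compute $T_{i+1}=T_i/F$ for $1\le i\le p-2$. The order of $T_i$ at $\zeta_j$ is $s(2j-2i-1)$. So $T_i$ has a zero of multiplicity at least $s$ at $\zeta_j$ if $i<j$, and a pole of multiplicity at least $s$ if $i\ge j$. With $p-1$ further divisions we obtain
\[
\varphi=\zeta_1+\sum_{i=1}^{p-1}\frac{\zeta_{i+1}-\zeta_i}{1+T_i}.
\]
This formula can be evaluated in a punctured neighborhood of each $\zeta_j$, and its singularity at $\zeta_j$ is removable. Up to terms that vanish to order $s$ at $\zeta_j$, it equals $\zeta_1+\sum_{i<j}(\zeta_{i+1}-\zeta_i)=\zeta_j$. The total cost is $2n+4p-3$, so the efficiency index is at least $2^{n/(2n+4p-3)}$, which tends to $\sqrt2$ as $n\to\infty$.
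\done

\end{document}
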